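\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}

\title{The Detection Limit of Score-Based Feature Splitting\\ in Conformalized Empirical Bayes Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The feature-splitting method of Seo and Lim divides a collection of hypotheses about normal means into $K$ folds, scores each fold with a function learned from the others, and merges the folds by the $e$BH procedure. It needs at least order $K/\alpha$ signals to detect anything reliably at false discovery rate (FDR) level $\alpha$. We determine how far this can be improved. Consider any rule that sees only the variance estimates and the scores of each statistic and of one calibration variable, and that controls the FDR for every learning algorithm. Suppose that the folds have equal size, $K\to\infty$, and $\lambda\sqrt K$ signals are expected, with $\lambda\ge1/\sqrt2$. We prove that the rule makes a discovery with limiting probability at most $\min(1,\sqrt{8e}\,\alpha\lambda)$. This holds for every signal distribution and every learner actually used, whether the variance prior is known or estimated from the sample variances. When that prior is known, an explicit rule with finite-sample FDR control attains the bound on well-separated signals. For $\alpha\le0.3$ the exact detection limit is then $\sqrt{K/(8e)}/\alpha$. Also for a known variance prior, we show that applying one knockoff-type threshold to all folds has worst-case FDR of order $\min(1,\alpha\sqrt K)$, and that with five folds and small $\alpha$ it can exceed $2\alpha$.
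\end{abstract}

\section{Introduction}

\subsection{Feature Splitting for the Normal Mean Inference Problem}
Suppose that we observe $(X_i,S_i^2)\sim N(\mu_i,\sigma_i^2)\otimes(\sigma_i^2/\nu)\chi^2_\nu$ for $i\in[m]$ and wish to find the indices with $\mu_i\neq0$. The COIN algorithm of \citet{SL} draws a calibration variable $\tilde X_i$ from the estimated null distribution of $X_i$ given $S_i^2$. It then compares the conformity scores $u_i=\hat u(X_i,S_i^2)$ and $\tilde u_i=\hat u(\tilde X_i,S_i^2)$, where small scores are evidence against the null. The appeal of the method is that its guarantee asks nothing of the algorithm that produced $\hat u$.

Without external training data, the more powerful of the two variants proposed by \citet{SL} is feature splitting, or COIN-FS. The hypotheses are divided into $K$ folds of size $n=m/K$, and each fold is scored by a function learned from the other $K-1$. Each fold receives its own threshold and its own $e$-values. These are passed to the $e$BH procedure \citep{WR} or to its randomized version, U-$e$BH \citep{XR}.

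\subsection{A Limitation of the Existing Method}
A large $K$ lets each score function use nearly all the data, but it has a cost. The $e$-values of COIN-FS never exceed $n$, and $e$BH makes $R$ rejections only if $R$ of them reach $m/(\alpha R)$. A nonempty rejection set therefore has at least $K/\alpha$ elements. Randomization does not remove the difficulty (Remark~\ref{rem:fs}). By comparison, COIN with external training data can reject as few as $\lceil1/\alpha\rceil$ hypotheses.

The factor $K$ arises because scores from different folds are never compared. We ask how much of it can be removed by a better way of combining the folds, if the guarantee is still to cover every learning algorithm.

\subsection{An Illustrative Example}\label{sec:example}
Comparing scores across folds is not harmless. Suppose that all hypotheses are null and that calibration is exact. Let $p=p(x,s^2)$ be a $p$-value that is uniform given $S^2$, and put $\delta=\epsilon\sqrt K/m$ for a small $\epsilon>0$. Let $N_k$ count the $p$-values at most $\delta$ in fold $k$, and let $N=\sum_kN_k$. The function
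\[
\hat u^{(k)}(x,s^2)=\begin{cases}p+\sum_{l\neq k}N_l,&p\le\delta,\\ p+m,&p>\delta,\end{cases}
\]
is learned without fold $k$. However, $\sum_{l\ne k}N_l=N-N_k$, so the folds that happen to contain a small $p$-value move ahead of the others.

All $N$ hypotheses with $p\le\delta$ have scores below $N$. A calibration score is below $N$ only if its $p$-value is at most $\delta$ and it lies in one of these folds, which has probability at most $\E[N]\,n\delta=\epsilon^2$. Thus, with probability at least $1-\epsilon^2$, a set of $N$ true nulls outranks every calibration variable, and $\E[N]=\epsilon\sqrt K$. We show that no rule can tell such nulls from signals, and that no learner can produce more than order $\sqrt K$ of them on average.

\subsection{Our Contributions}
Throughout, the folds have equal size, and the learner sees the training data but not the calibration variables, as in COIN-FS.

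\begin{enumerate}[label=(\Roman*)]
\item We prove a finite-sample bound on the detection probability of \emph{every} rule that is based on the scores and variance estimates and is valid for all learners (Theorem~\ref{thm:lower}). The bound applies to each model and each learner separately, with known or estimated calibration. If $K\to\infty$ and $\lambda\sqrt K$ signals are expected, with $\lambda\ge1/\sqrt2$, it equals $\sqrt{8e}\,\alpha\lambda$ in the limit.

\item When the variance prior is known, we give a rule with finite-sample FDR control that attains this bound, including the constant, on signals separated at a prespecified cutoff (Theorem~\ref{thm:screen}). Its smallest nonrandomized rejection set has size $\lceil(\sqrt{K/(8e)}+3/e)/\alpha\rceil$. For $K=5$ and $\alpha=0.1$ this is 16, compared with at least 50 for COIN-FS.

\item Again for a known variance prior, we show that a single COIN threshold applied to the pooled scores has worst-case FDR of order $\min(1,\alpha\sqrt K)$, and is invalid at small levels for every $K\ge2$ (Theorems~\ref{thm:pool} and~\ref{thm:poollower}). Correcting its level gives a valid rule that needs no cutoff and detects separated signals at the optimal order $\sqrt K/\alpha$.
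\end{enumerate}

\subsection{Related Works}
Splitting hypotheses into folds is the basis of the cross-weighting method of \citet{IH}, who also give an example in which cross-weighted BH exceeds its level. The fold-wise $e$-values of \citet{SL} follow \citet{RB}, and \citet{Pou} uses a similar aggregation over networks. These works establish the validity of particular procedures. We are not aware of an earlier bound on the power of all procedures built from cross-fitted scores.

Pooling cross-fitted scores before a knockoff-type threshold \citep{BC} is common in proteomics \citep{GNK}, where failures of FDR control have been reported \citep{FKNK}. \citet{Zh} gives counterexamples for such thresholds under dependence. The learners in proteomics are trained on the negative controls, whereas those of COIN-FS never see them. Our $\sqrt K$ upper bounds rest on this distinction, which the fold-wise argument of \citet{SL} does not use.

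Several of our ingredients are known. The identity behind Section~\ref{sec:example} is responsible for the bias of pooled cross-validated predictions \citep{PGB} and for leakage in leave-one-out target encoding \citep{Cat}. The parity device in Theorem~\ref{thm:lower} is familiar from hat-guessing games; see \citet{EMV} for a related game. Lower bounds for multiple testing that decompose one distribution into nulls and signals in two ways appear in \citet{RV}. The exponential martingale in Theorem~\ref{thm:pool} is used in the manner of \citet{KR}. Finally, \citet{NUW} and \citet{CV} study the worst-case error of $K$-fold cross-validation as an estimate of risk. A factor $\sqrt K$ also appears in the error bars of the latter paper.

\paragraph{Outline.}
Section~\ref{sec:setting} defines learners and aggregation rules. Section~\ref{sec:lower} states the lower bound, and Section~\ref{sec:method} presents the rules that match it. Section~\ref{sec:disc} discusses what remains open. The proofs are in the Supplementary Material.

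\section{Problem Settings}\label{sec:setting}
We use the hierarchical model of \citet{SL}. Independently for $i\in[m]$, draw $\sigma_i^2$ from a distribution $G$ on $(0,\infty)$, and draw an independent $\theta_i\sim\mathrm{Bernoulli}(\pi)$. Set $\mu_i=0$ if $\theta_i=0$, and otherwise draw $\mu_i$ from a density $f(\cdot;\sigma_i^2)$. Then
\[
(X_i,S_i^2)\mid\mu_i,\sigma_i^2\sim N(\mu_i,\sigma_i^2)\otimes\frac{\sigma_i^2}{\nu}\chi^2_\nu .
\]
In this model $\theta_i$ is independent of $S_i^2$. Let $h_0(\cdot\mid s^2)$ and $h_1(\cdot\mid s^2)$ be the densities of $X_i$ given $S_i^2=s^2$ when $\theta_i=0$ and $\theta_i=1$. Both are positive. Write $\cH_0=\{i:\theta_i=0\}$, $m_1=\sum_i\theta_i$ and $\bar m_1=m\pi$. Fix a partition of $[m]$ into $K\ge2$ folds $\cH^{(1)},\dots,\cH^{(K)}$ of size $n\ge1$, and put $\cH_0^{(k)}=\cH_0\cap\cH^{(k)}$.

\paragraph{Calibration.}
Given all the variables above, the $\tilde X_i$ are drawn independently from densities $g_i$. These may depend on $(S_1^2,\dots,S_m^2)$ and on no other random quantity. This includes the choice of \citet{SL}, which plugs a nonparametric maximum likelihood estimate of $G$ into $h_0$. \emph{Oracle calibration} means $g_i=h_0(\cdot\mid S_i^2)$. It is available when $G$ is known.

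\paragraph{Learners.}
A \emph{learner} is a measurable algorithm that receives the pairs $(X_i,S_i^2)$, $i\notin\cH^{(k)}$, with their fold labels, and returns a function $\hat u^{(k)}:\mathbb R\times(0,\infty)\to[0,\infty)$. To exclude ties, we require every level set of $\hat u^{(k)}(\cdot,s^2)$ to have Lebesgue measure zero. For $i\in\cH^{(k)}$, the scores are $u_i=\hat u^{(k)}(X_i,S_i^2)$ and $\tilde u_i=\hat u^{(k)}(\tilde X_i,S_i^2)$.

\paragraph{Aggregation Rules.}
An \emph{aggregation rule} is a possibly randomized map from $(u_i,\tilde u_i,S_i^2)_{i\in[m]}$ to a rejection set $\cR\subset[m]$. It may use the partition. Its error is measured by
\[
\FDP=\frac{|\cR\cap\cH_0|}{|\cR|\vee1},\qquad\FDR=\E[\FDP].
\]
Given $G$, $f$ and the calibration scheme, a rule is \emph{valid at level $\alpha$} if $\FDR\le\alpha$ for every learner and every $\pi\in[0,1)$. A valid rule may be tailored to any one model and learner, provided that it keeps this guarantee.

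\begin{remark}[COIN-FS]\label{rem:fs}
Under oracle calibration, the statistics $E_i\in[0,n]$ of COIN-FS satisfy $\E\sum_{i\in\cH_0}E_i\le m$ \citep[Section~H]{SL}, so COIN-FS is a valid aggregation rule. U-$e$BH applies $e$BH to $E_i/U$ for an independent uniform $U$, and can reject only if $U\le\alpha\sum_iE_i/m$. With or without randomization, it follows that
\begin{equation}\label{eq:fs}
\Pb(\cR\ne\emptyset)\le\alpha\left(1+\bar m_1/K\right).
\end{equation}
\end{remark}

\section{A Lower Bound for Every Aggregation Rule}\label{sec:lower}

Theorem~\ref{thm:lower} limits the probability that a valid rule makes any discovery. It therefore also limits the true positive rate. The proof is in Section~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Fix $G$, $f$ and a calibration scheme as in Section~\ref{sec:setting}, and consider an aggregation rule that is valid at level $\alpha$. For every learner, every $\pi\in(0,1)$ and every $q\in(0,1]$,
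\begin{equation}\label{eq:lower}
\E\left[\I(\cR\neq\emptyset)\exp\left\{-\frac{q\bar m_1(1+qm_1)}{K(1-\pi)^2}\right\}\right]\le\frac{2\alpha}{q}.
\end{equation}
In particular, fix $\alpha$ and let $K\to\infty$ with $\bar m_1/\sqrt K\to\lambda\in(0,\infty)$. The fold size, model, calibration scheme, learner and valid rule may all vary with $K$. Then
\begin{equation}\label{eq:limit}
\limsup_{K\to\infty}\Pb(\cR\ne\emptyset)\le\sqrt{8e}\;\alpha\,\max\left(\lambda,1/\sqrt2\right).
\end{equation}
\end{theorem}

The learner in the theorem is arbitrary. It may be the working-prior estimator of \citet{SL}, or an oracle that knows the model. The proof builds two other learners from it. They turn null observations into exact copies of signals, and they use the parity of a count to do so only in the folds where a suitable null is present. The rule must control the FDR for these two learners, which restricts what it can do with the original one.

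\begin{remark}[Scope]
Asymptotic validity does not avoid \eqref{eq:limit}. If the FDR is at most $\alpha+o(1)$ uniformly over learners and $\pi$, we apply \eqref{eq:lower} at that level. On the other hand, the restriction to scores is essential. A procedure that can compute exact $p$-values detects a single strong signal by the Bonferroni correction.
\end{remark}

\section{Methodology}\label{sec:method}
We assume oracle calibration throughout this section. The proofs are in Section~\ref{app:method}.

\subsection{A Rule That Attains the Limit}
Fix a cutoff $t_0$ before seeing the data, and put
\[
\kappa_K=\sqrt{\frac{K}{8e}}+\frac3e,\qquad \cR_0=\{i:u_i\le t_0\}.
\]
Draw an independent $U\sim\mathrm{Unif}(0,1)$. The \emph{screening rule} rejects $\cR_0$ if
\[
\min_{i\in[m]}\tilde u_i>t_0\qquad\text{and}\qquad|\cR_0|\ge U\kappa_K/\alpha,
\]
and otherwise rejects nothing. Setting $U=1$ gives a nonrandomized version.

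Along a sequence of problems, we call the signals \emph{separated} if, with probability tending to one, every non-null score is at most $t_0$ and every calibration score exceeds $t_0$. For example, take $t_0=m^{-2}$ and use as the score the conditional $p$-value \citep{IS}
\begin{equation}\label{eq:p}
p(x,s^2)=\int_{|y|\ge|x|}h_0(y\mid s^2)\,dy .
\end{equation}
The signals are then separated when $f=N(\mu,1)$ and $\mu$ grows quickly enough.

\begin{theorem}\label{thm:screen}
Under oracle calibration, both versions of the screening rule have $\FDR\le\alpha$ for all $n$, $K$, $G$, $\pi$, $f$ and all learners. If $K\to\infty$, $\bar m_1/\sqrt K\to\lambda\in(0,\infty)$ and the signals are separated, then the randomized version satisfies
\[
\liminf_{K\to\infty}\Pb(\text{all non-nulls are rejected})\ge\min\left(1,\sqrt{8e}\,\alpha\lambda\right).
\]
\end{theorem}

Combining Theorems~\ref{thm:lower} and~\ref{thm:screen} with \eqref{eq:fs} gives the exact limit.

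\begin{corollary}
Suppose that calibration is oracle, the signals are separated, $K\to\infty$ and $\bar m_1/\sqrt K\to\lambda\in(0,\infty)$.
\begin{enumerate}[label=(\roman*)]
\item If $\lambda\ge1/\sqrt2$, the largest limiting probability of a discovery among valid rules is $\min(1,\sqrt{8e}\,\alpha\lambda)$.
\item If $\alpha<1/(2\sqrt e)\approx0.303$, a valid rule can make a discovery with probability tending to one if and only if $\lambda\ge1/(\sqrt{8e}\,\alpha)$.
\item For every $\lambda$, COIN-FS makes a discovery with probability at most $\alpha+o(1)$.
\end{enumerate}
\end{corollary}

\begin{remark}[Combining with COIN-FS]
By Lemma~\ref{lem:fixed}, the statistics $m\,\I(u_i\le t_0<\min_j\tilde u_j)/\kappa_K$ have expected null sum at most $m$. Any fixed convex combination of these with the $E_i$ of COIN-FS can therefore be passed to $e$BH.
\end{remark}

\subsection{The Pooled Threshold}
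The screening rule needs a suitable cutoff. The natural way to avoid one is to apply a single COIN threshold to all folds. Let
\[
R(t)=\sum_{i=1}^m\I(u_i\le\tilde u_i\wedge t),\qquad\tilde R(t)=\sum_{i=1}^m\I(\tilde u_i\le u_i\wedge t).
\]
The \emph{pooled rule} with offset $b>0$ and nominal level $\alpha$ rejects $\{i:u_i\le\tilde u_i\wedge\tau\}$. Here $\tau$ is the largest score or calibration score $t$ such that $b+\tilde R(t)\le\alpha R(t)$. If there is no such $t$, nothing is rejected. The threshold of \citet{SL} corresponds to $b=1$. Define
\[
\zeta_b=\sum_{j=0}^\infty\frac{b}{(b+j)^2}\le1+\frac1b,\qquad C_{K,b}=\zeta_b+\sqrt{2\zeta_bK/b}.
\]

\begin{theorem}\label{thm:pool}
Under oracle calibration, the pooled rule with offset $b$ and nominal level $\alpha$ has $\FDR\le C_{K,b}\,\alpha$ for all $n$, $K$, $G$, $\pi$, $f$ and all learners.
\end{theorem}

Running the pooled rule at nominal level $\alpha/C_{K,b}$ is thus valid. For $b=1$ we have $C_{K,1}\le1.65+1.82\sqrt K$. The corrected rule rejects all separated signals once $m_1\ge C_{K,1}/\alpha$, which is the optimal order. When many discoveries are expected, one can instead take $b$ much larger than $K$, so that $C_{K,b}$ is close to one.

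The next theorem shows that the correction for $b=1$ has the right order, and that some correction is needed even with two folds.

\begin{theorem}\label{thm:poollower}
Fix $G$ and $K\ge2$, and use oracle calibration. For $\alpha\in(0,1)$, let $\FDR^*(K,\alpha)$ be the supremum, over $n$, $\pi$, $f$ and learners, of the FDR of the pooled rule with offset $1$ and nominal level $\alpha$. Then:
\begin{enumerate}[label=(\roman*)]
\item $\frac1{140}\min(1,\alpha\sqrt K)\le\FDR^*(K,\alpha)\le\min(1,3\alpha\sqrt K)$;
\item $\displaystyle\liminf_{\alpha\to0}\FDR^*(K,\alpha)/\alpha\ge c_K\coloneqq 2^{2K-1}\big/\tbinom{2K}{K}$;
\item $\FDR^*(K,\alpha)\ge\exp(-\lceil1/\alpha\rceil^2/K)$, even if the supremum is restricted to $\pi=0$.
\end{enumerate}
The lower bounds use only learners whose output is a strictly increasing function of the $p$-value \eqref{eq:p}.
\end{theorem}

We have $c_2=4/3$, $c_3=8/5$ and $c_5=128/63>2$, and in general $c_K\ge0.88\sqrt K$. The learners in Theorem~\ref{thm:poollower} rank each fold exactly as the $p$-value does. The inflation comes entirely from the way in which the folds are interleaved.

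\section{Discussion}\label{sec:disc}
When the variance prior is known, the factor $K$ in the detection requirement of feature splitting can be reduced to $\sqrt{K/(8e)}$ asymptotically, and no score-based rule that is valid for arbitrary learners does better. Our lower bounds concern the price of that guarantee. They do not say that pooling fails for the particular likelihood-based learner of \citet{SL}.

Two questions remain. First, Theorem~\ref{thm:lower} allows estimated calibration, but our matching upper bounds do not cover it. Second, Theorems~\ref{thm:pool} and~\ref{thm:poollower} determine the leading constant for the pooled rule, as $\alpha\to0$ and then $K\to\infty$, only to within a factor of about $2.05$.

\clearpage
\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\begin{center}{\Large Supplementary Material}\end{center}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

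\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a learner $\cA$, together with $\pi$ and $q$. Put
\[
\pi'=(1-q)\pi,\qquad\delta=\frac{q\pi}{1-\pi'}\in(0,1),\qquad\rho=(1-\delta)^n .
\]
Then $(1-\pi')(1-\delta)=1-\pi$ and $(1-\delta)^{-1}=1+q\pi/(1-\pi)$. Since $n\pi=\bar m_1/K$, it follows that
\begin{equation}\label{eq:rho}
\log\frac1\rho\le\frac{q\bar m_1}{K(1-\pi)},\qquad\frac\delta\pi\le\frac q{1-\pi}.
\end{equation}
We will simulate the model with proportion $\pi$ inside the model with proportion $\pi'$.

\medskip\noindent\textit{Step 1: Reduce to piecewise constant densities.}
Let $\Pb_\pi$ be the law of $(\theta_i,S_i^2,X_i,\tilde X_i)_{i\in[m]}$. For a density $h$ on $\mathbb R$ and a positive integer $L$, let $h^L$ be obtained by averaging $h$ over each cell $[j/L,(j+1)/L)$, $j\in\mathbb Z$. Then $\|h^L-h\|_1\to0$ as $L\to\infty$. Define $\Pb^L_\pi$ by replacing $h_0$, $h_1$ and $g_i$ with $h_0^L$, $h_1^L$ and $g_i^L$.

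Given all $\theta_i$ and $S_i^2$, the $2m$ variables $X_i,\tilde X_i$ are independent under both laws. Dominated convergence therefore gives
\[
\epsilon_L\coloneqq\max\left\{d_{\rm TV}(\Pb_\pi^L,\Pb_\pi),\,d_{\rm TV}(\Pb_{\pi'}^L,\Pb_{\pi'})\right\}\to0 .
\]
Under $\Pb^L_{\pi'}$, the rule has FDR at most $\alpha+\epsilon_L$ for every learner. The integrand in \eqref{eq:lower} lies in $[0,1]$. It thus suffices to prove \eqref{eq:lower} under $\Pb_\pi^L$ with $\alpha+\epsilon_L$ in place of $\alpha$, and then let $L\to\infty$.

\medskip\noindent\textit{Step 2: Turn some nulls into signals.}
Write $x=(j+y)/L$ with $j\in\mathbb Z$ and $y\in[0,1)$, and call $x$ \emph{marked} if $0<y<\delta$. Let $Q(\cdot\mid s^2)$ be the quantile function of $h_1^L(\cdot\mid s^2)$. For unmarked $x$, define
\[
\phi_0(x,s^2)=\phi_1(x,s^2)=\frac1L\Big(j+\frac{y-\delta}{1-\delta}\Big).
\]
For marked $x$, define
\[
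\phi_0(x,s^2)=\frac1L\Big(j+\frac y\delta\Big),\qquad\phi_1(x,s^2)=Q\Big(\frac y\delta\Bigm|s^2\Big).
\]
If $Y$ has a density $h$ that is constant on cells, its coordinate $y$ is uniform and independent of $j$. Consequently:
\begin{enumerate}[label=(\alph*)]
\item $Y$ is marked with probability $\delta$, and $\phi_0(Y,s^2)$ has density $h$ and is independent of the mark;
\item $\phi_1(Y,s^2)$ has density $h$ given that $Y$ is unmarked, and density $h_1^L(\cdot\mid s^2)$ given that $Y$ is marked.
\end{enumerate}
From now on, generate the data from $\Pb^L_{\pi'}$. Set
\[
X_i'=\phi_1(X_i,S_i^2),\qquad\tilde X_i'=\phi_0(\tilde X_i,S_i^2),\qquad\theta_i'=\I(\theta_i=1\text{ or }X_i\text{ is marked}).
\]
Then $\theta_i'$ is $\mathrm{Bernoulli}(\pi)$ and is independent of the variance estimates. By (b), $X_i'$ has conditional density $h_0^L$ when $\theta_i'=0$. It has conditional density $h_1^L$ for each of the three combinations of $\theta_i$ and the mark that give $\theta_i'=1$. Together with (a), this shows that
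\begin{equation}\label{eq:law}
(\theta_i',S_i^2,X_i',\tilde X_i')_{i\in[m]}\sim\Pb^L_\pi .
\end{equation}

Let $\mathcal F$ be generated by the variables in \eqref{eq:law} and by the external randomness of the rule. The same observations give the following description, conditionally on $\mathcal F$. The pairs formed by $\theta_i$ and the mark of $X_i$ are independent across $i$. A unit with $\theta_i'=0$ is null and unmarked. A unit with $\theta_i'=1$ is marked with probability $\delta/\pi$, and is null with probability $(1-\pi')\delta/\pi=q$. The marks of the $\tilde X_i$ are independent $\mathrm{Bernoulli}(\delta)$ variables, independent of all these pairs.

\medskip\noindent\textit{Step 3: Construct two learners.}
Call a fold marked if it contains a marked $X_i$. For $\omega\in\{0,1\}$, define a learner $\cA_\omega$ as follows. It runs $\cA$ on the transformed training pairs $(X_i',S_i^2)$ and obtains a function $\hat v^{(k)}$. If the number of marked training folds is congruent to $\omega$ modulo $2$, it returns $\hat v^{(k)}(\phi_1(x,s^2),s^2)$. Otherwise it returns $\hat v^{(k)}(\phi_0(x,s^2),s^2)$.

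This uses only the training folds. Outside a countable set, $\phi_0(\cdot,s^2)$ and $\phi_1(\cdot,s^2)$ are linear with positive slope on each of countably many intervals. The level sets of the returned function therefore have measure zero.

Let $J$ be the total number of marked folds, and let $\omega^*\in\{0,1\}$ be congruent to $J-1$. A marked fold has $J-1$ marked training folds, and an unmarked fold has $J$. Hence $\cA_{\omega^*}$ uses $\phi_1$ on the marked folds and $\phi_0$ on the others. The two maps agree at unmarked points, so $\cA_{\omega^*}$ gives every $i\in\cH^{(k)}$ the score $\hat v^{(k)}(X_i',S_i^2)$.

Let $\Omega$ be the event that no marked fold contains a marked calibration variable. On $\Omega$, the calibration scores of $\cA_{\omega^*}$ are likewise $\hat v^{(k)}(\tilde X_i',S_i^2)$. Let $\cR'$ be the output of the rule when $\cA$ is applied to the transformed data, with the same external randomness. Then $\cR'$ is $\mathcal F$-measurable, and on $\Omega$ it equals the output of the rule with $\cA_{\omega^*}$ on the original data.

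\medskip\noindent\textit{Step 4: Apply validity.}
The sum of the FDPs for $\cA_0$ and $\cA_1$ is at least the FDP for $\cA_{\omega^*}$. Therefore
\begin{equation}\label{eq:two}
2(\alpha+\epsilon_L)\ge\E\left[\frac1{|\cR'|\vee1}\sum_{i\in\cR'}\E\{(1-\theta_i)\I(\Omega)\mid\mathcal F\}\right].
\end{equation}
Let $m_1'=\sum_i\theta_i'$, and let $J_i$ count the marked $X_j$ with $j\neq i$, so that $J\le1+J_i$. Given $\mathcal F$, the count $J_i$ is independent of $\theta_i$ and has mean at most $m_1'\delta/\pi$. Also $\Pb(\theta_i=0\mid\mathcal F)\ge q$ for every $i$. By Jensen's inequality,
\[
\E\{(1-\theta_i)\I(\Omega)\mid\mathcal F\}=\E\{(1-\theta_i)\rho^J\mid\mathcal F\}\ge q\,\E\{\rho^{1+J_i}\mid\mathcal F\}\ge q\,\rho^{1+m_1'\delta/\pi}.
\]
Substituting this into \eqref{eq:two} gives
\[
2(\alpha+\epsilon_L)\ge q\,\E\big[\I(\cR'\neq\emptyset)\,\rho^{1+m_1'\delta/\pi}\big].
\]
By \eqref{eq:rho}, \eqref{eq:law} and Step~1, this proves \eqref{eq:lower}.

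\medskip\noindent\textit{Step 5: Pass to the limit in $K$.}
We have $\pi\le\bar m_1/K\to0$, and $m_1/\sqrt K\to\lambda$ in probability. For fixed $q$, the exponential in \eqref{eq:lower} thus tends to $e^{-q^2\lambda^2}$ in probability. Hence
\[
\limsup_{K\to\infty}\Pb(\cR\ne\emptyset)\le2\alpha e^{q^2\lambda^2}/q .
\]
Taking $q=\min\{1,1/(\sqrt2\lambda)\}$ yields \eqref{eq:limit}.
\end{proof}

\section{Proofs for Section~\ref{sec:method}}\label{app:method}

\subsection{Auxiliary Lemmas}
In this subsection we assume oracle calibration and condition on all $\theta_i$ and $S_i^2$. Write $X=(X_i)_{i\in[m]}$ and $X^{(-k)}=(X_i)_{i\notin\cH^{(k)}}$. For $i\in\cH_0^{(k)}$, define
\[
F_i(t)=\int\I\{\hat u^{(k)}(x,S_i^2)\le t\}\,h_0(x\mid S_i^2)\,dx .
\]
This is a continuous distribution function determined by $X^{(-k)}$. Both lemmas combine two ways of conditioning.
\begin{enumerate}[label=(P\arabic*)]
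\item Given $X^{(-k)}$, all the variables $u_i,\tilde u_i$ with $i\in\cH_0^{(k)}$ are independent, and $u_i$ and $\tilde u_i$ have distribution function $F_i$.
\item Given $X$, the variables $\tilde u_i$ with $i\in\cH_0$ are independent across all folds, with distribution functions $F_i$, and the $u_i$ are constants.
\end{enumerate}
Property (P2) holds because the learner does not see the calibration variables.

\begin{lemma}\label{lem:fixed}
For fixed $t_0$, let $N=\sum_{i\in\cH_0}\I(u_i\le t_0)$. Then
\[
\E\big[N\,\I(\min\nolimits_i\tilde u_i>t_0)\big]\le\kappa_K .
\]
\end{lemma}

\begin{proof}
Let $N_k$ be the contribution of fold $k$ to $N$. Put $\beta_k=\sum_{i\in\cH_0^{(k)}}F_i(t_0)$ and $\beta=\sum_k\beta_k$. By (P2),
\[
\Pb(\min\nolimits_i\tilde u_i>t_0\mid X)\le\prod_{i\in\cH_0}\{1-F_i(t_0)\}\le e^{-\beta},
\]
so it suffices to bound $\E[Ne^{-\beta}]$.

Let $\kappa=\sqrt{K/(8e)}$ and $a=2e\kappa$, so that $K/(4a)=\kappa$. Define
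\[
D_k=\min\left\{N_k,\frac{(N_k-\beta_k)^2}{4a\beta_k}\right\}
\]
if $\beta_k>0$. If $\beta_k=0$, then $N_k=0$ almost surely and we set $D_k=0$. We have
\begin{equation}\label{eq:amgm}
(N_k-\beta_k)e^{-\beta}\le a\beta_ke^{-2\beta}+D_k .
\end{equation}
For the first term in the minimum this is immediate, and for the second it is the inequality of arithmetic and geometric means.

By (P1), $N_k$ has conditional mean $\beta_k$ and conditional variance at most $\beta_k$. Hence $\E[D_k\mid X^{(-k)}]\le\min\{\beta_k,1/(4a)\}$, and so $\E\sum_kD_k\le\E\min(\beta,\kappa)$. Summing \eqref{eq:amgm} over $k$ gives
\[
\E[Ne^{-\beta}]\le\E\big[\beta e^{-\beta}+\kappa(y_1+y_2)\big],\qquad y_1=2e\beta e^{-2\beta},\quad y_2=\min(1,\beta/\kappa).
\]
Both $y_1$ and $y_2$ lie in $[0,1]$, so $y_1+y_2\le1+y_1y_2$. Moreover, $\beta e^{-\beta}\le1/e$ and $\kappa y_1y_2\le2e(\beta e^{-\beta})^2\le2/e$. The expectation is therefore at most $\kappa+3/e$.
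\end{proof}

\begin{lemma}\label{lem:max}
Let $V(t)=\sum_{i\in\cH_0}\I(u_i\le\tilde u_i\wedge t)$ and $\tilde V(t)=\sum_{i\in\cH_0}\I(\tilde u_i\le u_i\wedge t)$. For every $b>0$,
\[
\E\left[\sup_{t\ge0}\frac{V(t)}{b+\tilde V(t)}\right]\le C_{K,b}.
\]
\end{lemma}

\begin{proof}
We use two classical facts. First, a counting process with unit jumps and continuous compensator $A$ can be written as $\Pi(A(t))$, where $\Pi$ is a unit-rate Poisson process \citep{BN}. If $A(\infty)<\infty$, one first continues the process by an independent Poisson process. Second, for $x>1$ the Pollaczek--Khinchine formula for the M/D/1 queue gives
\[
\E\sup_{c\ge0}\{\Pi(c)-xc\}=\frac1{2(x-1)}
\]
\citep[Chapter~VIII]{As}.

Let $V_k$ be the contribution of fold $k$ to $V$. Put $\Lambda_i=-\log(1-F_i)$ and
\[
A_k(t)=\sum_{i\in\cH_0^{(k)}}\Lambda_i(u_i\wedge\tilde u_i\wedge t),\qquad A(t)=\sum_{k=1}^KA_k(t).
\]
These processes are almost surely finite and continuous. They serve as compensators in two different filtrations.

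First condition on $X^{(-k)}$, and use the filtration generated by $\I(u_i\le t)$ and $\I(\tilde u_i\le t)$, $i\in\cH_0^{(k)}$. By (P1), $\I(u_i\le t)$ has compensator $\Lambda_i(u_i\wedge t)$. Stopping at $\tilde u_i$ and summing over $i$ shows that $V_k$ has compensator $A_k$. It has unit jumps almost surely. The two facts above give
\begin{equation}\label{eq:Mk}
\E[M_k]\le\frac1{2(x-1)},\qquad M_k\coloneqq\sup_t\{V_k(t)-xA_k(t)\}\ge0 .
\end{equation}

Next condition on $X$, and use the filtration generated by $\I(\tilde u_i\le t)$, $i\in\cH_0$. By (P2), $\I(\tilde u_i\le t)$ has compensator $\Lambda_i(\tilde u_i\wedge t)$. Stopping at the constant $u_i$ and summing shows that $\tilde V$ has compensator $A$. It too has unit jumps almost surely. For $z\in(0,1)$, the process $z^{\tilde V(t)}e^{(1-z)A(t)}$ is therefore a nonnegative local martingale that starts at $1$.

Let $y(z)=\log(1/z)/(1-z)$, which decreases from $\infty$ to $1$ on $(0,1)$. If $A(t)\ge y(z)\{b+\tilde V(t)\}$, this local martingale is at least $z^{-b}$. By Ville's inequality,
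\[
\Pb\{W>y(z)\}\le z^b,\qquad W\coloneqq\sup_t\frac{A(t)}{b+\tilde V(t)} .
\]
Thus $W$ is stochastically dominated by $y(Z)$, where $Z$ has distribution function $z^b$ on $(0,1)$. Expanding $1/(1-z)$ as a geometric series gives
\begin{equation}\label{eq:W}
\E[W]\le\int_0^1\frac{\log(1/z)}{1-z}\,bz^{b-1}\,dz=\zeta_b .
\end{equation}

Finally, $V(t)\le xA(t)+\sum_kM_k$ for all $t$. By \eqref{eq:Mk} and \eqref{eq:W},
\[
\E\left[\sup_t\frac{V(t)}{b+\tilde V(t)}\right]\le\E\Big[xW+\frac1b\sum_kM_k\Big]\le x\zeta_b+\frac K{2b(x-1)} .
\]
No independence among $W,M_1,\dots,M_K$ is needed here. Taking $x=1+\sqrt{K/(2b\zeta_b)}$ completes the proof.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:screen} and~\ref{thm:pool}}

\begin{proof}[Proof of Theorem~\ref{thm:screen}]
In either version, the condition $|\cR_0|\ge U\kappa_K/\alpha$ has probability at most $\alpha|\cR_0|/\kappa_K$ given the scores. By Lemma~\ref{lem:fixed},
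\[
\FDR\le\E\left[\frac N{|\cR_0|\vee1}\,\I(\min\nolimits_i\tilde u_i>t_0)\,\frac{\alpha|\cR_0|}{\kappa_K}\right]\le\alpha .
\]
On the separation event, all non-nulls are rejected whenever $U\le\alpha m_1/\kappa_K$. The second claim follows because $m_1/\kappa_K\to\sqrt{8e}\,\lambda$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pool}]
If anything is rejected, then $\alpha R(\tau)\ge b+\tilde R(\tau)\ge b+\tilde V(\tau)$. Hence
\[
\FDP=\frac{V(\tau)}{R(\tau)}\le\frac{\alpha V(\tau)}{b+\tilde V(\tau)},
\]
and Lemma~\ref{lem:max} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poollower}}

\begin{proof}
The upper bound in (i) follows from Theorem~\ref{thm:pool}, since $C_{K,1}\le3\sqrt K$ for $K\ge2$. All the lower bounds come from one construction.

\medskip\noindent\textit{Step 1: Construct the learner.}
Fix $\bar m_1\ge0$ and put $\pi=\bar m_1/(nK)$, with $n$ large. Let $z=n\,p(x,s^2)$, where $p$ is defined in \eqref{eq:p}. Denote its values at $(X_i,S_i^2)$ and $(\tilde X_i,S_i^2)$ by $z_i$ and $\tilde z_i$. Given the $\theta_i$, the null $z_i$ and all the $\tilde z_i$ are independent and uniform on $(0,n)$.

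Take $f=N(\mu,1)$, with $\mu=\mu(n)$ so large that $\Pb(z_i\le1/n\mid\theta_i=1)\to1$ as $n\to\infty$. Let $\Omega_n$ be the event that every non-null $z_i$ is at most $1/n$, while every null $z_i$ and every $\tilde z_i$ exceeds $1/n$. A union bound gives $\Pb(\Omega_n)\to1$.

Let $T_k$ be the smallest $z_i$ above $1/n$ in fold $k$, with $T_k=n$ if there is none. Let $\tilde T_k$ be the smallest $\tilde z_i$ in fold $k$. For a positive integer $M$, consider the learner
\[
\hat u^{(k)}(x,s^2)=\begin{cases}z,&z\le1/n,\\ 1+z^M+\sum_{l\ne k}(n^M-T_l^M),&z>1/n.\end{cases}
\]
It uses only the training folds and is strictly increasing in $p$. For $z>1/n$, the score equals $z^M+T_k^M$ plus a quantity that is common to all folds. Hence, for fixed data and all large $M$, a strictly smaller value of $z\vee T_k$ gives a strictly smaller score in this range.

On $\Omega_n$, the value of $z\vee T_k$ for a null statistic is $z_i$. For every calibration variable it is at least
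\[
\Theta=\min_k\,(T_k\vee\tilde T_k).
\]
Let $N_n$ count the nulls with $z_i<\Theta$. On $\Omega_n$ and for large $M$, these nulls and all $m_1$ non-nulls outrank every calibration variable. If $m_1+N_n\ge1/\alpha$, the pooled rule rejects all of them, and any further rejections are null. Letting $M\to\infty$, Fatou's lemma gives
\[
\FDR^*(K,\alpha)\ge\E\left[\I(\Omega_n)\,\I(m_1+N_n\ge1/\alpha)\,\frac{N_n}{(m_1+N_n)\vee1}\right].
\]

\medskip\noindent\textit{Step 2: Take the Poisson limit.}
As $n\to\infty$, the null points and the calibration points of the $K$ folds converge jointly to $2K$ independent unit-rate Poisson processes on $(0,\infty)$. The count $m_1$ converges to an independent variable $P\sim\mathrm{Poisson}(\bar m_1)$. From now on, $T_k$, $\tilde T_k$ and $\Theta$ refer to the limiting processes. Let $N_\infty$ count their null points strictly below $\Theta$. The points are almost surely distinct, so $(m_1,N_n)$ converges in distribution to $(P,N_\infty)$. Therefore
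\begin{equation}\label{eq:poisson}
\FDR^*(K,\alpha)\ge\E\left[\I(P+N_\infty\ge1/\alpha)\,\frac{N_\infty}{(P+N_\infty)\vee1}\right].
\end{equation}

\medskip\noindent\textit{Step 3: Compute the mean and bound the tail of $N_\infty$.}
We have $\Pb(\Theta>t)=\{1-(1-e^{-t})^2\}^K$. The substitution $x=1-e^{-t}$ gives
\[
\E[\Theta]=\int_0^1(1-x^2)^{K-1}(1+x)\,dx=\int_0^1(1-x^2)^{K-1}\,dx+\frac1{2K}.
\]
Since $\Theta$ is a stopping time, the expected number of null points in $(0,\Theta]$ is $K\E[\Theta]$. By symmetry, $\Theta$ is itself a null point with probability $1/2$. Wallis' integral now yields
\begin{equation}\label{eq:mean}
\E[N_\infty]=K\int_0^1(1-x^2)^{K-1}\,dx=c_K .
\end{equation}

For a positive integer $r$, let $Z_r$ be the $r$th smallest null point over all folds. Its mean is $r/K$. At most $r$ folds have $T_k\le Z_r$. If none of them has a calibration point in $(0,Z_r]$, then $\Theta>Z_r$. By Jensen's inequality,
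\begin{equation}\label{eq:tail}
\Pb(N_\infty\ge r)\ge\E[e^{-rZ_r}]\ge e^{-r^2/K}.
\end{equation}

\medskip\noindent\textit{Step 4: Choose the number of signals.}
For (iii), take $\bar m_1=0$ and $r=\lceil1/\alpha\rceil$ in \eqref{eq:poisson} and \eqref{eq:tail}.

For (ii), take $\bar m_1=(1+\eta)/\alpha$ with $\eta>0$. As $\alpha\to0$, we have $\alpha P\to1+\eta$ in probability, while the law of $N_\infty$ does not change. By \eqref{eq:poisson}, \eqref{eq:mean} and Fatou's lemma,
\[
\liminf_{\alpha\to0}\FDR^*(K,\alpha)/\alpha\ge c_K/(1+\eta).
\]
Now let $\eta\to0$.

For (i), take $\bar m_1=8/\alpha$ and $r=\lceil\sqrt K/2\rceil\le\sqrt K$. By Chebyshev's inequality, $4/\alpha\le P\le12/\alpha$ with probability at least $1/2$. Independently, $N_\infty\ge r$ with probability at least $1/e$. Thus \eqref{eq:poisson} gives
\[
\FDR^*(K,\alpha)\ge\frac1{2e}\cdot\frac{\alpha\sqrt K}{\alpha\sqrt K+24}\ge\frac{\min(1,\alpha\sqrt K)}{50e}\ge\frac{\min(1,\alpha\sqrt K)}{140}.\qedhere
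\]
\end{proof}

\end{document}
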